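**Statistics**

Claude

*Autonomous unpublished manuscript*

# The price of a uniformly bounded basis in semiparametric projection density estimation

**Abstract**

Under an $m$-sample density ratio model, the projection estimator of Aubin and Leoni-Aubin is almost parametric when the Fourier coefficients decrease quickly in a uniformly bounded basis. As the tilt is unknown, one basis must suit a whole family of densities. We determine the best rate that such a basis can give, uniformly over a compact set $\Theta$ of parameters, for three kinds of exponential tilt. The sample sizes are comparable, and the baseline density is bounded above and below and may be used to choose the basis. For the tilt $x^\theta$ on $[0,1]$ with $\Theta\subset(0,\infty)$, the best exponent of $1/n$ is $1/(1+\omega)$, where $\omega$ is the harmonic measure of $\Theta$ seen from $0$ in the half-plane $\operatorname{Re}z>-1/2$. We also find the exponent when the basis may change with $n$. For logistic regression on $[0,1]^d$ with $\Theta$ of positive measure, the risk is at least of order $(\log n/\log\log n)^{2d}/n$, which is attained for entire baselines of finite order. The lower bounds cover all data-driven truncation, thresholding and shrinkage rules.

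**Résumé**

**Le prix d'une base uniformément bornée en estimation semiparamétrique de la densité par projection.** Pour trois types de modèles à rapport de densités exponentiel, nous déterminons la meilleure vitesse que permet une base uniformément bornée, uniformément sur un compact de paramètres. La densité de référence est majorée et minorée, et les tailles d'échantillons sont comparables.

## Version française abrégée

Le paramètre du modèle (1) étant inconnu, une même base doit convenir à toute une famille de densités. Pour le rapport $x^\theta$, l'exposant optimal du risque s'exprime par une mesure harmonique (Théorème 4.1). Pour une statistique négative, non bornée et à queue légère, il vaut $1/2$ dès que le compact des paramètres positifs est de capacité non nulle (Théorème 4.2). Le Théorème 4.3 traite la régression logistique sur un cube. On évite ces pertes en projetant avant de multiplier par le rapport estimé (Proposition 4.5).

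## 1. Introduction

Let $x_{l1},\dots,x_{ln_l}$, $l=1,\dots,m$, be independent samples of total size $n$, with densities $g_1,\dots,g_m$ with respect to a probability measure $\mu$. We work with the exponential form of the density ratio model,
$$g_l=\exp(\alpha_l+\theta_l^tT)\,g,\qquad l=1,\dots,m-1,\qquad g=g_m,\tag{1}$$
where $T$ is a known function with values in $\mathbb R^d$. The choice $T(x)=x$ gives multinomial logistic regression, and $T(x)=\log x$ gives size-biased sampling of unknown order.

Inference under (1) is developed in [11,16], and kernel density estimators in [7,11]. The gain from a much larger auxiliary sample is studied in [6,20]. Aubin and Leoni-Aubin [1] (see also [2]) expand each $g_l$ in a uniformly bounded orthonormal basis and estimate the coefficients from the pooled data. They obtain a mean integrated square error of order $\log n/n$ when the coefficients decrease geometrically, and they attribute the same properties to the estimators of all $m$ densities.

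This rate requires a suitable basis. We ask whether one exists, a question we have not found in the literature. A single bounded density has a finite expansion in some uniformly bounded basis. But $\theta_l$ is unknown, so the basis has to serve every tilt of $g$.

We let the user know $g$, assumed bounded above and below, and choose the best uniformly bounded basis. The sample sizes are comparable, and the risk is taken uniformly over a compact parameter set $\Theta$. Although the remaining problem is parametric, the rate need not be close to $1/n$. For $T=\log x$ on $[0,1]$ and $\Theta=[1/2,3/2]$, the best exponent is about $0.761$. For a negative, unbounded $T$ with all exponential moments, it is $1/2$ on every nondegenerate interval of positive parameters. For $T(x)=x$ on a cube, geometric decrease fails for almost every $\theta$.

Section 2 gives the hypotheses and a bound for the likelihood estimator. Section 3 reduces the choice of the basis to an interpolation inequality. The rates are obtained in Section 4, and Section 5 concludes.

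## 2. Inference in the density ratio model

The measure $\mu$ is non-atomic and $L^2(\mu)$ is separable, with norm $\|\cdot\|$. We assume throughout:

- **(H1)** $g$ and $1/g$ are bounded, $m$ is fixed, and $n_l\ge\rho n$ for all $l$ and some $\rho>0$.
- **(H2)** $T$ has moments of all orders under $\mu$, and the components of $Z=(1,T^t)^t$ are linearly independent.
- **(H3)** $\theta_1,\dots,\theta_{m-1}$ lie in a compact set $\Theta$, and $f_\theta:=g\,e^{\theta^tT}$ is bounded for every $\theta$ in a neighbourhood of $\Theta$.

Positive constants $c,C$ do not depend on $n$ or on the $\theta_l$, and they depend on a basis only through its bound $M$.

Write $t_1,\dots,t_n$ for the pooled data, $\xi_l=(\alpha_l,\theta_l^t)^t$, $\xi_m=0$, and
$$\pi_l(x,\xi)=\frac{n_le^{\xi_l^tZ(x)}}{\sum_kn_ke^{\xi_k^tZ(x)}}.$$
The maximum empirical likelihood estimator $\hat\xi$ maximizes the concave function $\ell(\xi)=\sum_{l,i}\log\pi_l(x_{li},\xi)$. The fitted law of the $l$-th population puts mass $\pi_l(t_i,\hat\xi)/n_l$ at $t_i$ [11,16]. We set $\hat\xi=0$ if there is no unique maximizer.

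**Lemma 2.1.** *There is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le Cn^{-2}$, on which $\sum_i|Z(t_i)|^2\le Cn$, such that $\mathbb E(|\hat\xi-\xi|^4\mathbf 1_{\Omega_n})\le Cn^{-2}$.*

**Proof.** The score $S=\nabla\ell(\xi)$ has mean zero, because $\pi_l\sum_kn_kg_k=n_lg_l$. Hence $\mathbb E|S|^4\le Cn^2$.

Choose $B$ such that $\int ZZ^t\mathbf 1_{|Z|\le B}\,g\,d\mu$ is positive definite. On $\{|Z|\le B\}$, all the $\pi_l$ are bounded below when the parameter stays in the unit ball around $\xi$. Hoeffding's inequality for the $m$-th sample then gives $-\nabla^2\ell\ge cnI$ on this ball, outside an event of exponentially small probability. If also $|S|<cn/2$, concavity gives $|\hat\xi-\xi|\le2|S|/(cn)$. The conditions on $S$ and on $\sum_i|Z(t_i)|^2$ fail with probability $O(n^{-2})$, by Markov's inequality for fourth moments. □

## 3. Projection estimators and bounded bases

Let $(e_j)$ be an orthonormal basis with $\sup_j\|e_j\|_\infty\le M$, and let $a_j=\langle g_1,e_j\rangle$. We consider
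$$\hat g_1=\sum_j\lambda_j\hat a_je_j,\qquad \hat a_j=\frac1{n_1}\sum_{i=1}^n\pi_1(t_i,\hat\xi)e_j(t_i).\tag{2}$$
The weights $\lambda_j\in[0,1]$ are arbitrary square summable random variables, which may even depend on the true parameters. Truncation, $\lambda_j=\mathbf 1_{j\le k}$, gives the estimator of [1]. Data-driven truncation [4], proposed in [1] as an extension, is also of this form.

Put $\mathcal R_n=\sup\mathbb E\|\hat g_1-g_1\|^2$, the supremum being over $\theta_1,\dots,\theta_{m-1}\in\Theta$. Let $\gamma(\Theta)$ be the supremum of the $\gamma\le1$ such that $\mathcal R_n=O(n^{-\gamma})$ for some uniformly bounded basis and some weights. Define $\gamma^*(\Theta)$ in the same way when the basis may change with $n$, its bound staying fixed. All our upper bounds use deterministic truncation.

We first compare the risk with the ideal risk of Donoho and Johnstone [8],
$$I_n(\theta)=\sum_j\min\big(\langle f_\theta,e_j\rangle^2,1/n\big).$$

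**Lemma 3.1.** (i) *Truncation at $k$ gives $\mathbb E\|\hat g_1-g_1\|^2\le Ck/n+\sum_{j>k}a_j^2$.*

(ii) *For large $n$ and all weights, $\mathbb E\|\hat g_1-g_1\|^2\ge cI_n(\theta_1)-C/n$.*

**Proof.** Define $\tilde a_j$ as $\hat a_j$ with $\xi$ in place of $\hat\xi$. It is unbiased for $a_j$, with variance at most $C/n$. The first two derivatives of $\pi_1$ in $\xi$ are bounded by $C|Z|$ and $C|Z|^2$. So, on $\Omega_n$,
$$\hat a_j-\tilde a_j=(\hat\xi-\xi)^tU_j+O(|\hat\xi-\xi|^2),\qquad U_j=\frac1{n_1}\sum_i\nabla\pi_1(t_i,\xi)e_j(t_i).$$
The means $u_j=\mathbb EU_j$ satisfy $\sum_j|u_j|^2\le C$ by Bessel's inequality, and $\mathbb E|U_j-u_j|^4\le Cn^{-2}$. Since $\hat a_j$ and $\tilde a_j$ are bounded by $M/\rho$, Lemma 2.1 yields
$$\mathbb E(\hat a_j-\tilde a_j)^2\le C(|u_j|^2/n+n^{-2}).\tag{3}$$
This proves (i).

For (ii), choose $\delta>0$ with $\mu(g_1<\delta)\le1/(2M^2)$ for all $\theta_1\in\Theta$. As $\pi_1\ge cg_1$, we have $\int\pi_1^2e_j^2g_1\,d\mu\ge c^2\delta^3/2$. Moreover $\sum_j\langle\pi_1g_1,e_j\rangle^2\le C$. Keeping only the contribution of the first sample to the variance, we find a constant $s>0$ such that $n\operatorname{Var}\tilde a_j\ge s^2$ for all but a bounded number of indices.

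For these indices and large $n$, the Berry–Esseen theorem shows that each of the events $\pm\sqrt n(\tilde a_j-a_j)\ge s/2$ has probability at least $1/4$. After discarding a further bounded number of indices, (3) gives $\mathbb P(\sqrt n|\hat a_j-\tilde a_j|>s/4)\le1/8$. So, with probability at least $1/8$, $\hat a_j$ deviates from $a_j$ by at least $s/(4\sqrt n)$ in the direction opposite to the sign of $a_j$. On this event,
$$|\lambda\hat a_j-a_j|\ge\min\big(|a_j|,s/(4\sqrt n)\big)\quad\text{for every }\lambda\in[0,1].$$
Sum over $j$, and note that $g_1/f_{\theta_1}$ is a constant bounded above and below. □

Lower bounds valid for all orthonormal systems are classical for smoothness classes [3,13]. In kernel learning, Mendelson and Neeman [12] derive an $L^\infty$–$L^2$ interpolation inequality from bounded eigenfunctions, and related inequalities serve as hypotheses in [10]. We also need to go in the opposite direction, from an inequality to a basis.

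For this we use Olevskii's mixing device [13], which Ovsepian and Pełczyński [14] used to complete bounded systems.

**(M)** *If $u,r_1,\dots,r_{N-1}$ are orthonormal, $N$ is a power of $2$, $\|u\|_\infty^2\le N$ and $\|r_j\|_\infty\le B$, then their span has an orthonormal basis bounded by $1+(1+\sqrt2)B$.*

Indeed, apply the orthogonal Haar matrix of order $N$. Each row has the entry $N^{-1/2}$ in the column of $u$, and its other nonzero entries have moduli $2^{-1/2},2^{-1},\dots,N^{-1/2}$.

The tilts may span a dense subspace, so the functions used for mixing cannot be taken orthogonal to all of them. We use series whose tails remain at a controlled angle from each approximation space.

**Lemma 3.2.** *Let $V_1\subset V_2\subset\cdots$ be finite-dimensional spaces with $\|v\|_\infty^2\le\kappa_i\|v\|^2$ on $V_i$, where $\kappa_i\ge1$. There is an orthonormal basis bounded by $6$ such that $V_i\subset\operatorname{span}(e_1,\dots,e_{k_i})$, where $k_0=0$ and, with an absolute constant $C$,*
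$$k_i\le C^i(\dim V_i+1)(\kappa_i+k_{i-1}).$$

**Proof.** Take functions $h_l$ with $\|h_l\|_\infty\le l$, among which every element of a countable dense subset of $L^2(\mu)$ occurs infinitely often. By Lyapunov's convexity theorem, any finite set of integrable functions is orthogonal to some $\pm1$-valued function. We can therefore choose, one after another, mutually orthogonal $\pm1$-valued functions $\chi_{i,j,l}$ ($i,l\ge1$, $j\ge0$), with $\chi_{i,j,l}$ orthogonal to $V_{i\vee l}$ and to $h_1,\dots,h_{i\vee l}$. The functions
$$r_{i,j}=\sqrt3\sum_{l\ge1}2^{-l}\chi_{i,j,l}$$
are orthonormal and bounded by $\sqrt3$.

Start from $E_0=\{0\}$. Suppose that $E_{i-1}=\operatorname{span}(e_1,\dots,e_{k_{i-1}})$ is spanned by $V_{i-1}$ and by linearly independent functions $y_s$ of the form $r_{l,j}$ ($j\ge1$) or $h_l+r_{l,0}/l$, with $l<i$. Add $h_i+r_{i,0}/i$ to the list of the $y_s$, which then has at most $k_{i-1}+1$ terms. Let $Y_i$ be the span of this list and $V_i$.

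Let $y=v+\sum_sc_sy_s$ with $v\in V_i$. Taking scalar products with the $\chi_{l,j,i}$, $l\le i$, and using Bessel's inequality, we get
$$|c|:=\Big(\sum_sc_s^2\Big)^{1/2}\le i2^i\|y\|.$$
In particular the enlarged list is linearly independent. The function $y-v$ has norm at most $(1+i^{3/2})|c|$ and supremum at most $(i+2)(k_{i-1}+1)^{1/2}|c|$. Applying the hypothesis to $v$, we obtain
$$\|y\|_\infty^2\le C^i(\kappa_i+k_{i-1})\|y\|^2\quad\text{on }Y_i.$$

An orthonormal basis of $Y_i\ominus E_{i-1}$ has at most $\dim V_i+1$ elements. The $r_{i,j}$, $j\ge1$, are orthogonal to $Y_i$. Apply (M) to each of these elements with its own set of $r_{i,j}$, taking $N\le2C^i(\kappa_i+k_{i-1})$. This gives $E_i$ and the bound on $k_i$, and the new functions are bounded by $1+(1+\sqrt2)\sqrt3<6$. The system is complete because $\operatorname{dist}(h_i,E_i)\le1/i$. □

Let $F=\{f_\theta:\theta\in\Theta\}$, and let $K$ be its closed absolutely convex hull in $L^\infty$. For $2<q\le\infty$, let $\beta_q$ be the infimum of the $b\in(0,1]$ for which
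$$\|f\|_q\le C\|f\|^{1-b}\quad\text{for all }f\in K.\tag{4}$$
This inequality always holds for $b=1$.

We next construct approximation spaces for $F$. By (H3), $f_\theta\,e^{\delta(|T_1|+\dots+|T_d|)}$ is bounded for each $\theta\in\Theta$ and small $\delta$. So Taylor series in $\theta$ converge geometrically in $L^\infty$ on finitely many cubes covering $\Theta$. For $0<\varepsilon<1/2$, there is thus a space of dimension $D\le C\log^d(1/\varepsilon)$ containing, for each $f\in F$, a function $p(f)$ with $\|f-p(f)\|_\infty\le\varepsilon/(2D+1)$.

Among the $p(f)$, choose a basis of their span whose determinant is at least half the supremum. Call $F_\varepsilon\subset F$ the corresponding set. By Cramer's rule and convexity, every $f\in K$ satisfies
$$\Big\|f-\sum_{h\in F_\varepsilon}c_hh\Big\|_\infty\le\varepsilon\quad\text{for some }|c_h|\le2,\qquad|F_\varepsilon|\le C\log^d(1/\varepsilon).\tag{5}$$

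Fix $\tau>1$, and put $\varepsilon_i=\exp(-\tau^i)$, $F_i=F_{\varepsilon_i}$ and $D_i=|F_i|$. Consider the compact positive operator
$$Au=\sum_{i\ge1}2^{-i}D_i^{-1}\sum_{h\in F_i}\langle u,h\rangle h,$$
with positive eigenvalues $\nu_s$ and orthonormal eigenfunctions $\varphi_s$. Let $V_i=\operatorname{span}\{\varphi_s:\nu_s>\varepsilon_i^2\}$, and let $\Pi_i$ be the projection on $V_i$.

**Lemma 3.3.** (a) $\dim V_i\le D_i$.

(b) *For $h\in F_i$, $\sum_s\langle h,\varphi_s\rangle^2/\nu_s\le2^iD_i$. Moreover $\sup_{f\in F}\|f-\Pi_if\|\le\varepsilon_i^{1-o(1)}$.*

(c) *If (4) holds, then $\|v\|_q\le C\varepsilon_i^{-b}\|v\|$ on $V_i$, and $\|\varphi_s\|_q\le C\nu_s^{-b/2}$.*

**Proof.** If $u\perp F_i$, (5) gives $\langle Au,u\rangle\le\varepsilon_i^2\|u\|^2$. This proves (a).

For $h\in F_i$ and all $u$, we have $\langle u,h\rangle^2\le2^iD_i\langle Au,u\rangle$. This gives the first part of (b), as well as $\|h-\Pi_ih\|^2\le2^iD_i\varepsilon_i^2$. The second part follows from (5).

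A unit vector $v\in V_i$ equals $Au$ for some $u$ with $\langle Au,u\rangle\le\varepsilon_i^{-2}$. By the Cauchy–Schwarz inequality in the definition of $A$, $\varepsilon_iv\in K$. Likewise $\nu_s^{1/2}\varphi_s\in K$. Apply (4) to these functions. □

**Proposition 3.4.** *Under* (H1)–(H3), $\gamma(\Theta)=1/(1+\beta_\infty)$.

**Proof.** Suppose that (4) holds with $q=\infty$. Apply Lemma 3.2 to the $V_i$, with $\kappa_i=C\varepsilon_i^{-2b}$. Iterating its bound gives $k_i\le\kappa_ie^{O(i^2)}=\varepsilon_i^{-2b-o(1)}$. Truncate at $k_i$, where $i$ is the first index with $\varepsilon_i^{2(1+b)}\le1/n$. Lemmas 3.1 and 3.3 give
$$\mathcal R_n\le n^{\tau b/(1+b)-1+o(1)}+n^{-1/(1+b)+o(1)}.$$
Since $\tau>1$ is arbitrary, $\gamma(\Theta)\ge1/(1+b)$.

Conversely, suppose that $\mathcal R_n=O(n^{-\gamma})$. We may assume $1/2<\gamma<1$, since $\beta_\infty\le1$. By Lemma 3.1, $\sup_\Theta I_n\le Cn^{-\gamma}$. For $h\in F$, the set $J_n(h)=\{j:\langle h,e_j\rangle^2\ge1/n\}$ thus has at most $Cn^{1-\gamma}$ elements. Using this bound at $4n,16n,\dots$, we get
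$$\sum_{j\notin J_n(h)}|\langle h,e_j\rangle|\le Cn^{1/2-\gamma}.$$

Let $f\in K$ with $0<\eta=\|f\|<1/2$. Let $f'$ be its approximation in (5) with $\varepsilon=\eta$, and put $J=\bigcup_{h\in F_\eta}J_n(h)$. Use the Cauchy–Schwarz inequality on $J$ and the last bound outside $J$:
$$\|f\|_\infty\le\eta+M\sum_j|\langle f',e_j\rangle|\le C|F_\eta|\big(\eta n^{(1-\gamma)/2}+n^{1/2-\gamma}\big).$$
For $n=\lceil\eta^{-2/\gamma}\rceil$, this is at most $C\log^d(1/\eta)\,\eta^{2-1/\gamma}$. Hence $\beta_\infty\le1/\gamma-1$. □

## 4. Asymptotic results

Let $\Theta\subset(0,\infty)$ and $H>0$. Denote by $\omega_H(z)$ the probability that planar Brownian motion started at $z$ meets $\Theta$ before the line $\operatorname{Re}\zeta=-H$. This is the harmonic measure of $\Theta$ in the half-plane $\operatorname{Re}z>-H$. Write $\omega=\omega_{1/2}$. We use the following classical facts [15,17].

- If $\Theta$ has zero logarithmic capacity, then $\omega_H$ vanishes off $\Theta$. Otherwise it is positive, and tends to $1$ as $H\to\infty$.
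- Off $\Theta$, $\omega(z)=\int\log\left|\frac{z+1+\theta}{z-\theta}\right|d\Lambda(\theta)$ for a finite positive measure $\Lambda$ on $\Theta$. So $\omega$ is continuous and nondecreasing on $[-1/2,0]$, with $\omega(-1/2)=0$. It is also nonincreasing in $|\operatorname{Im}z|$ and tends to $0$ at infinity.
- (Two-constants theorem.) A subharmonic function that is bounded above is at most the harmonic average of its boundary bounds.

The use of the last fact to measure the stability of analytic continuation is standard; see [19].

**Theorem 4.1.** *Let $\mu$ be Lebesgue measure on $[0,1]$, $T(x)=\log x$, and $\Theta$ a compact subset of $(0,\infty)$. Under* (H1),
$$\gamma(\Theta)=\frac1{1+\omega(0)},$$
*and $\gamma^*(\Theta)$ is the unique solution $\sigma\in(0,1]$ of*
$$\sigma+\omega\Big(\frac{\sigma-1}2\Big)=1.$$
*Both exponents are smaller than $1$ if and only if $\Theta$ has positive capacity.*

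**Proof.** Steps 1 and 2 show that
$$\beta_q=\omega(-1/q),\qquad2<q\le\infty.\tag{6}$$
With Proposition 3.4, this gives $\gamma(\Theta)$. Steps 3 and 4 deal with $\gamma^*(\Theta)$. The last assertion follows from the two formulas.

*Step 1: $\beta_q\ge\omega(-1/q)$.* We prove a more general statement. Let $T\le0$, and suppose that $e^{-H'T}\in L^2(\mu)$ for all $H'<H$. Then
$$z\in(-H,0)\ \text{ and }\ f_z\notin L^q\quad\Longrightarrow\quad\beta_q\ge\omega_H(z).\tag{7}$$
Suppose that (4) holds with $b<\omega_H(z)$. Choose $H'\in(-z,H)$ and $\tau>1$ with $\tau b<\omega_{H'}(z)$. The map $\zeta\mapsto f_\zeta$ is holomorphic into complex $L^2(\mu)$ and bounded on $\operatorname{Re}\zeta\ge-H'$. So $\log\|f_\zeta-\Pi_if_\zeta\|$ is subharmonic there. Lemma 3.3(b) and the two-constants theorem give
$$\|f_z-\Pi_if_z\|\le C\varepsilon_i^{\omega_{H'}(z)-o(1)}.$$
By Lemma 3.3(c), $\|(\Pi_{i+1}-\Pi_i)f_z\|_q\le C\varepsilon_i^{\omega_{H'}(z)-\tau b-o(1)}$, which is summable. Hence $f_z\in L^q$, and (7) is proved. For $T=\log x$, take $H=1/2$ and let $z\uparrow-1/q$.

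*Step 2: $\beta_q\le\omega(-1/q)$.* By (H1), it suffices to prove (4) for finite sums $f(x)=\sum_sc_sx^{\vartheta_s}$ with $\vartheta_s\in\Theta$ and $\sum_s|c_s|\le1$. Put $\eta=\|f\|\le1$ and
$$\Phi(z)=\sum_s\frac{c_s}{\vartheta_s-z},\qquad\text{so that}\quad\Phi(z)=\int_0^1f(x)x^{-z-1}dx\quad\text{for }\operatorname{Re}z<0.$$
On the line $\operatorname{Re}z=-1/2-\delta$, we have $|\Phi|\le\eta/\sqrt{2\delta}$. Outside the closed complex $\delta$-neighbourhood $\Theta^\delta$ of $\Theta$, we have $|\Phi|\le1/\delta$. Therefore
$$|\Phi(z)|\le C_\delta\,\eta^{1-\omega^\delta(z)},$$
where $\omega^\delta(z)$ is the probability of meeting $\Theta^\delta$ before that line. As $\delta\downarrow0$, $\omega^\delta$ decreases to $\omega$, by continuity of Brownian paths and regularity of the line. By Dini's theorem, the convergence is uniform on compact subsets of $\{\operatorname{Re}z>-1/2\}\setminus\Theta$.

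Let $p\in(-1/2,0]$, and let $\Gamma$ be the boundary of the half-disc $\{\operatorname{Re}z\ge p,\ |z-p|\le R\}$. For large $R$, it surrounds $\Theta$ and $\max_\Gamma\omega=\omega(p)$. For any $b>\omega(p)$, Cauchy's formula gives
$$|f(x)|=\Big|\frac1{2\pi}\oint_\Gamma\Phi(z)x^z\,dz\Big|\le Cx^p\eta^{1-b},\qquad0<x\le1.$$
Take $p=0$ if $q=\infty$, and let $p\downarrow-1/q$ otherwise. This proves (6).

*Step 3: $\gamma^*(\Theta)\le\sigma$.* Suppose that $\mathcal R_n=O(n^{-\gamma})$ for a sequence of bases bounded by $M$, and let $0<\gamma'<\gamma\le1$. In the $n$-th basis, put $J=\bigcup_{h\in F_{1/n}}J_n(h)$, and let $\Pi_J$ be the projection on the $e_j$, $j\in J$. Lemma 3.1 and (5) give, for $f\in K$ with $\|f\|=\eta>0$ and all large $n$,
$$\|\Pi_Jf\|_\infty\le M|J|^{1/2}\eta\le C\eta n^{(1-\gamma')/2},\qquad\|f-\Pi_Jf\|\le Cn^{-\gamma'/2}.$$
By Chebyshev's inequality, $\mu(|f|>2C\eta n^{(1-\gamma')/2})\le1/(n\eta^2)$. Put $q'=2/(1-\gamma')$. Letting $n$ vary, we get
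$$\mu(|f|>y)\le C(\eta^{\gamma'}/y)^{q'}\quad\text{for all }y>0,$$
the bound being trivial for $y=O(\eta)$. Hence $\|f\|_q\le C\eta^{\gamma'}$ for $2<q<q'$. By (6), $\omega(-1/q)\le1-\gamma'$. Letting $q\uparrow q'$ and $\gamma'\uparrow\gamma$ gives $\gamma\le\sigma$.

*Step 4: $\gamma^*(\Theta)\ge\sigma$.* Let $0<\gamma<\sigma$ and $q=2/(1-\gamma)$. By (6), inequality (4) holds with $b=2/q$, so $\|\varphi_s\|_q^q\le C/\nu_s$. The truncated functions $\psi_s=\varphi_s\mathbf 1_{\varphi_s^2\le k}$ then satisfy $\|\psi_s-\varphi_s\|^2\le Ck^{1-q/2}/\nu_s$.

Fix $i$, and choose $k$ such that $CD_ik^{1-q/2}=\varepsilon_i^2/4$. Thus $k=\varepsilon_i^{-2(1-\gamma)/\gamma-o(1)}$. Define a linear map $Q$ on $V_i$ by $Q\varphi_s=\psi_s$. For $v=\sum_sc_s\varphi_s\in V_i$,
$$\|Qv-v\|\le\frac{\varepsilon_i}2\Big(\sum_sc_s^2/\nu_s\Big)^{1/2}\le\frac{\|v\|}2.$$
It follows that $\|y\|_\infty^2\le4kD_i\|y\|^2$ on $W=QV_i$. The first inequality, applied to $v=\Pi_ih$ with $h\in F_i$, together with Lemma 3.3(b) and (5), gives $\sup_{f\in F}\operatorname{dist}(f,W)\le\varepsilon_i^{1-o(1)}$.

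Apply Lemma 3.2 to the constant sequence $W$. It places $W$ in the span of the first $k\varepsilon_i^{-o(1)}$ elements of a basis bounded by $6$. Taking the first $i$ with $\varepsilon_i^2\le n^{-\gamma}$, we obtain
$$\mathcal R_n\le n^{\tau(1-\gamma)-1+o(1)}+n^{-\gamma+o(1)}.$$
Since $\tau>1$ is arbitrary, $\gamma^*(\Theta)\ge\gamma$. □

For an interval $\Theta=[a,b]$, the conformal map of a quadrant onto a rectangle gives, on $[-1/2,a]$,
$$\omega(z)=\frac{\mathcal E(z+\frac12)}{\mathcal E(a+\frac12)},\qquad\mathcal E(s)=\int_0^s\frac{dt}{\sqrt{((a+\frac12)^2-t^2)((b+\frac12)^2-t^2)}}.$$
For $\Theta=[1/2,3/2]$, an interval around length-biased sampling, $\gamma\approx0.761$ and $\gamma^*\approx0.766$. As $b\to\infty$, $\omega(0)$ tends to $\frac2\pi\arcsin\frac1{2a+1}$. If also $a\to0$, then $\gamma\to1/2$, while $\gamma^*$ tends to the root $0.594\ldots$ of $\sigma=\cos(\pi\sigma/2)$.

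A milder singularity of $T$ gives a worse rate, as the next result shows. It applies for instance to $T(x)=-\sqrt{\log(1/x)}$ on $[0,1]$.

**Theorem 4.2.** *Let $T\le0$ be essentially unbounded, with $\int e^{-HT}d\mu<\infty$ for all $H>0$. Under* (H1), *$\gamma(\Theta)=1/2$ for every compact $\Theta\subset(0,\infty)$ of positive capacity.*

**Proof.** The function $f_{-1}$ is unbounded. By (7), $\beta_\infty\ge\omega_H(-1)$ for all $H>1$. Letting $H\to\infty$ gives $\beta_\infty=1$, and Proposition 3.4 applies. □

For logistic regression on a cube the loss is logarithmic, and we can find its exact order. Put $L_n=\log n/\log\log n$.

**Theorem 4.3.** *Let $\mu$ be Lebesgue measure on $[0,1]^d$, $T(x)=x$, and $\Theta$ a compact set of positive Lebesgue measure. Assume* (H1).

(i) *For large $n$, every basis bounded by $M$ and all weights, $\mathcal R_n\ge cL_n^{2d}/n$. The basis may depend on $n$.*

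(ii) *There is a uniformly bounded basis, independent of $g$, $\Theta$ and $n$, in which a suitable truncation gives $\mathcal R_n=O(L_n^{2d}/n)$ whenever $g$ is the restriction of an entire function of finite order.*

**Proof.** (i) Suppose that $\sup_\Theta I_n\le k/n$ with $1\le k\le L_n^{2d}$. By Lemma 3.1, it suffices to show that $k\ge cL_n^{2d}$.

Let $N=\lceil2L_n\rceil$. The Taylor polynomial of $f_\theta$ of degree $N$ in $\theta$ has error at most $C^N/N!\le1/n$ on $\Theta$. Its Fourier coefficients
$$q_j(\theta)=\sum_{|\iota|\le N}\frac{\theta^\iota}{\iota!}\langle gx^\iota,e_j\rangle$$
therefore satisfy $\sum_j\min(q_j^2,1/n)\le4k/n$ on $\Theta$. Let $m_j$ be the average of $\min(q_j^2,1/n)$ over $\Theta$, and let $J=\{j:m_j\ge1/(2n)\}$. Then $|J|\le8k$. For $j\notin J$, we have $q_j^2\le2m_j$ on at least half of $\Theta$.

The Remez inequality of [5] states that $\sup_B|q|\le(4d|B|/|E|)^N\sup_E|q|$ for a polynomial $q$ of degree at most $N$, a convex body $B$ and a measurable set $E\subset B$. Apply it to a cube containing $\Theta$ and $[-1,1]^d$. For $j\notin J$, every coefficient of $q_j$ is then at most $C^Nm_j^{1/2}$ in modulus. Summing over $j\notin J$,
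$$\|(I-\Pi_J)(gx^\iota)\|^2\le(\iota!)^2C^Nk/n,\qquad|\iota|\le N.$$
Put $r=\lfloor L_n/(4d)\rfloor$. For $|\iota|\le dr$, the right-hand side is at most $n^{-1/2+o(1)}$.

With $P_i$ the Legendre polynomials, define
$$p(x)=\prod_{s=1}^dp_r(x_s),\qquad p_r(t)=\frac1{r+1}\sum_{i=0}^r(2i+1)P_i(2t-1).$$
Then $\|p\|=1$, and the moduli of the coefficients of $p$ add up to at most $C^r=n^{o(1)}$. Hence $\|(I-\Pi_J)(gp)\|\to0$.

We have $p_r(1)=\|p_r\|_\infty=r+1$. By Markov's inequality for derivatives, $p_r\ge(r+1)/2$ on $[1-(2r)^{-2},1]$. On the corresponding corner cube, of volume $(2r)^{-2d}$, the $L^2$ norm of $gp$ is thus at least $c$. That of $\Pi_J(gp)$ is at most $M\|g\|_\infty|J|^{1/2}(2r)^{-d}$. So $|J|\ge cr^{2d}$, as required.

(ii) First let $d=1$. Split $L^2[0,1]$ into the planes spanned by the Legendre polynomials of degrees $i$ and $i+2$, for $i\equiv0,1\pmod4$. Stieltjes' inequality [18, §7.33] gives $|P_i-P_{i+2}|\le C(i+1)^{-1/2}$ on $[-1,1]$. So the $l$-th plane has an orthonormal basis $v_l,u_l$ with $\|v_l\|_\infty\le C$ and $\|u_l\|_\infty^2\le Cl$.

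Apply (M) successively to each $u_l$ and the next $N_l-1$ unused functions $v_j$, with $2\le N_l\le Cl$. We obtain a uniformly bounded basis, and the span of its first $O(r^2)$ elements contains all polynomials of degree at most $r$. For general $d$, take tensor products ordered by their largest index; then $O(r^{2d})$ elements suffice.

If $g$ is entire of finite order, Cauchy's estimates show that $f_\theta$ is within $Ce^{-cr\log r}$ of a polynomial of degree $r$, uniformly over $\Theta$. Take $r=\lceil CL_n\rceil$ and apply Lemma 3.1(i). □

The hypothesis that gives the rate $\log n/n$ in [1, Corollary 4.2(ii)] can therefore hold only for exceptional tilts.

**Corollary 4.4.** *Fix a uniformly bounded basis, and consider the set of $\theta$ for which the coefficients of $f_\theta$ decrease geometrically. For $\mu$, $g$ and $T$ as in Theorem 4.1 or 4.2, its intersection with $(0,\infty)$ has zero capacity. For $\mu$, $g$ and $T$ as in Theorem 4.3, it has zero Lebesgue measure.*

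**Proof.** The set is a countable union of compact sets on which $|\langle f_\theta,e_j\rangle|\le Ne^{-j/N}$ for all $j$, with $N$ a fixed integer. On each of them, truncation gives $\mathcal R_n=O(\log n/n)$. Apply the three theorems. □

These losses come from the boundedness of the basis. Indeed, take $\tau=2$ and the first $i$ with $\varepsilon_i\le1/n$. By Lemma 3.3, the classical projection estimator on $V_i$, based on the first sample alone, has risk $O((\log n)^d/n)$.

One can also keep a bounded basis and project before tilting, much as Efron and Tibshirani [9] tilt a kernel estimate. Let $\check\xi_1$ be a nearest point to $\hat\xi_1$ in the compact set of possible values of $\xi_1$. Let $\hat g_m$ be any estimator of $g$, and put $\check g_1=e^{\check\xi_1^tZ}\hat g_m$.

**Proposition 4.5.** *Under* (H1)–(H3), $\mathbb E\|\check g_1-g_1\|^2\le C\big(\mathbb E\|\hat g_m-g\|^2+1/n\big)$.

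**Proof.** By (H3), the map $\xi_1\mapsto e^{\xi_1^tZ}$ is bounded and Lipschitz from that compact set into $L^\infty$. So $\|\check g_1-g_1\|\le C\|\hat g_m-g\|+C|\check\xi_1-\xi_1|$. Lemma 2.1 gives $\mathbb E|\check\xi_1-\xi_1|^2\le C/n$. □

## 5. Conclusions and perspectives

The variance bound of [1] passes from the baseline to the tilted densities, but the almost parametric rate may not. For the tilt $x^\theta$ with $\theta$ in a nondegenerate compact interval of positive numbers, every uniformly bounded basis loses a power of $n$. This remains true if the basis changes with $n$ and the truncation is chosen from the data. Projecting the baseline and then multiplying by the estimated ratio avoids the loss.

Theorems 4.1 and 4.2 identify exponents, and leave factors $n^{o(1)}$ undetermined. Their upper bounds use bases that depend on $g$ and $\Theta$. It would be of interest to find these factors, and to compute $\beta_\infty$ for unbounded vector tilts such as $T(x)=(\log x,\log(1-x))$.
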